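# Predictor Selection for Synthetic Controls without Oracle Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic control requires a list of predictors on which to match the treated unit. The consistency theorem of Vives-i-Bastida (2022) for choosing this list fixes the numbers of predictors and donors. For exact selection, it also assumes that oracle donor weights balance the useful predictors and no others. We propose a procedure that needs neither restriction. Consider a linear factor model with $J$ donors, $F$ latent factors and $k$ predictors, of which $k_1$ are useful. The procedure selects exactly the useful predictors once the number of pre-treatment periods is large relative to
$$k^{2\kappa/(J-k_1-F)},$$
where $\kappa\in[1,k_1]$ measures the collinearity of the time-varying coefficients. A matching lower bound shows that this order is optimal, whether $J$ is fixed or growing. We also show that the earlier theorem does not hold as stated for the $\ell_1$-penalized estimator it concerns.

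**keywords**: synthetic controls, variable selection, linear factor models, subspace methods, lower bounds.

## 1 Introduction

Synthetic controls estimate the effect of a policy by comparing a treated unit with a weighted average of untreated donors (Abadie and Gardeazabal, 2003; Abadie, Diamond and Hainmueller, 2010). The donor weights are chosen to reproduce a list of predictors. This list affects both the estimate and the account the researcher gives of it. With aggregate data, there are often more candidate predictors than donors.

The usual practice is to weight the predictors by cross-validation (Abadie, Diamond and Hainmueller, 2015). The resulting weights need not be unique (Klößner et al., 2018) and often concentrate on one predictor (Malo et al., 2020). Abadie and Shang (2026) characterize the synthetic controls that can be reached in this way. These papers study the optimization problem. Vives-i-Bastida (2022) asks the statistical question of whether the predictors that receive weight are the ones that enter the outcome model. His Theorem 1 asserts that an $\ell_1$ penalty achieves this as the number $T_0$ of pre-treatment periods grows. It holds $k$ and $J$ fixed and assumes an injective map from predictor weights to donor weights. For exact selection, it further assumes that the risk-minimizing donor weights match every useful predictor and no nuisance predictor. We know of no later theorem that relaxes these conditions.

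In this paper we select predictors by comparing them with the loading space of the outcomes. Write $d=J-k_1-F$. We obtain three results.

1. For fixed $k$ and $J$ with $d\ge1$, selection is consistent for almost every value of the nuisance predictors. No balance or injectivity condition is needed.
2. When the nuisance predictors have bounded densities, the probability of using any of them is controlled uniformly in $k$ and $J$. All useful predictors are retained when $T_0/k^{2\kappa/d}\to\infty$.
3. No procedure improves on this order. For fixed $J$, the condition $T_0/k^{2\kappa/d}\to\infty$ is necessary and sufficient in a benchmark model, with no logarithmic gap.

In place of oracle balance we impose moment and rank conditions on the factor model, so our assumptions and the earlier ones are not nested. The procedure does not need to know $F$ or $\kappa$, and it needs only an upper bound on $k_1$.

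Testing whether a candidate lies in an estimated signal space is the idea of the MUSIC algorithm (Schmidt, 1986; Feng and Bresler, 1996). Davies and Eldar (2012) and Lee, Bresler and Junge (2012) study rank-deficient signals. Bai and Ng (2006), Chen (2012) and Parker and Sul (2016) compare observed series with latent factors in large panels. The closest antecedent of our rate is Jin and Rao (2013). They determine the number of measurements needed for joint sparse recovery, and at low noise their formula involves the same ratio of size to rank as our $\kappa$. They assume a Gaussian design, known sparsity, no latent factors and a diverging number of measurements. Here the measurements are the donors. Their number may stay fixed, and the difference between $J$ and $d$ then changes the exponent. Our contributions are this exponent and a rule that attains it in the presence of unknown loadings.

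Section 2 defines the procedure and Section 3 states the results. Section 4 returns to the $\ell_1$-penalized estimator. Proofs are in the appendix.

## 2 Rank-Screened Synthetic Controls

There are $N=J+1$ units, and unit 1 is treated after period $T_0$. We observe outcomes $Y_t\in\mathbb R^N$ for $t\le T_0$ and an $N\times k$ matrix $Z$ of predictors, with $k\ge2$. As in the proof of the earlier theorem, the predictors are time-invariant covariates. Lagged outcomes can be appended after selection.

Given predictor weights $v\ge0$, the lower level problem over the simplex $\Delta$ has solution set
$$\psi(v)=\operatorname*{argmin}_{w\in\Delta}\sum_{l=1}^k v_l\Big(Z_{1l}-\sum_{j\ge2}w_jZ_{jl}\Big)^2 .$$
The upper level problem, over $T_{val}$ validation periods, is
$$\min_{v,\ w\in\psi(v)}\ \frac1{T_{val}}\sum_{t\in val}\Big(Y_{1t}-\sum_{j\ge2}w_jY_{jt}\Big)^2+\alpha\|v\|_1. \tag{1}$$
The *sparse* synthetic control of Vives-i-Bastida (2022) solves (1) with one anchor weight fixed at $v_{k_0}=1$. We determine the support of $v$ before solving (1).

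Let $H=I-\mathbf 1\mathbf 1'/N$. For a set $A$ of predictors, let $Z_A$ collect the corresponding columns and put $z_A=HZ_A/\sqrt N$. Matrix norms are operator norms unless marked otherwise. The researcher chooses a size bound $\bar k$ and a number $b\ge1$, which defines three tolerances
$$\eta_i=b^i/\sqrt{T_0},\qquad i=1,2,3.$$

**Algorithm 1 (Rank-Screened Synthetic Control).**

1. Compute $\hat\Sigma$ and $\hat\Gamma$ by one of three versions, according to the shocks one wishes to allow.
   - (a) *Homoskedastic shocks.* Set $\hat\Sigma=(NT_0)^{-1}\sum_{t\le T_0}HY_tY_t'H$ and $\hat\Gamma=\hat\Sigma-\hat\sigma^2H$, where $\hat\sigma^2$ is the least eigenvalue of $\hat\Sigma$ on $\mathbf 1^\perp$.
   - (b) *Heteroskedastic shocks.* With the same $\hat\Sigma$, let $\hat\Gamma=H\hat\Gamma H$ have least rank subject to $\|\hat\Sigma-\hat\Gamma-H\hat\Psi H\|\le\eta_1$ for some diagonal $\hat\Psi$.
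   - (c) *Shocks correlated across units.* Set $\hat\Gamma=\hat\Sigma=(NT_0)^{-1}\sum_{t<T_0}HY_tY_{t+1}'H$.
2. Let $\hat L$ be the span of the left singular vectors of $\hat\Gamma$ with singular values above $\eta_2$. Let $\hat P$ project onto the orthogonal complement of $\hat L$ in $\mathbf 1^\perp$, and put $\hat m=\operatorname{rank}\hat P$.
3. For $|A|\le\bar k$, let $\hat R(A)$ count the singular values of $\hat Pz_A$ above $\eta_2$, with $\hat R(\emptyset)=0$. For $D\subseteq A$, put
$$c(D,A)=\big(|D|-\hat R(A)+\hat R(A\setminus D)\big)\big(\hat m-\hat R(A)\big).$$
4. Accept $A$ if
$$k^{|D|}\,\eta_3^{\,c(D,A)}\le1\quad\text{for every nonempty }D\subseteq A. \tag{2}$$
Let $\hat U$ be the union of the accepted sets.
5. Solve (1) subject to $\|v\|_1=1$, $v_l=0$ off $\hat U$, and $v_l\ge1/(2|\hat U|)$ on $\hat U$. If $\hat U$ is empty, take $v=0$.

The support of $v$ is therefore $\hat U$. The first factor of $c(D,A)$ counts the members of $D$ that add no new direction once the loading space is removed. The second counts the directions that remain available. Their product is the number of equations that $D$ would have to satisfy by coincidence, and (2) weighs this number against the roughly $k^{|D|}$ sets that could have been tried. Imposing (2) on every subset prevents a nuisance predictor from entering alongside useful ones.

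Steps 3 and 4 require $O(k^{\bar k})$ singular value decompositions. Version (b) also requires a nonconvex rank minimization. Version (a) is the estimator used by Lee, Bresler and Junge (2012), and (c) follows the idea of Lam, Yao and Bathia (2011).

## 3 Selection Results for a Linear Factor Model

Untreated outcomes follow
$$Y_t=\delta_t\mathbf 1+Z\theta_t+\mu\lambda_t+\epsilon_t,$$
where $\mu$ is an unobserved $N\times F$ matrix of loadings and $\delta_t$ is unrestricted. The nuisance predictors are $S=\{l:\theta_{tl}=0\text{ for all }t\}$. The useful predictors form the complement $U$, of size $k_1\ge1$.

Let $f_t=(\theta_{tU}',\lambda_t')'$. Let $\Omega$ be its uncentered second moment matrix, defined as a limit of time averages if $f_t$ is not stationary. Put
$$X=H[Z_U,\mu]/\sqrt N,\qquad L=X\operatorname{range}(\Omega),\qquad p=\operatorname{rank}\Omega .$$
Below, $K\ge1$ is a constant.

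**Assumption 1 (Model primitives).** All entries of $Z$ lie in $[-1,1]$. The matrices $Z_U$ and $\mu$ are nonrandom, $d=J-k_1-F\ge1$, and the $k_1+F$ singular values of $X$ lie in $[1/K,K]$.

**Assumption 2 (Moments).** Let $\Gamma=X\Omega_1X'$. In versions (a) and (b), $\Omega_1=\Omega$. In version (c), $\Omega_1$ is the lag-one moment matrix of $f_t$ and has the same column space as $\Omega$. We have $\mathbb E\|\hat\Sigma-\Sigma\|^2\le K/T_0$, where, according to the version used:

- (a) $\Sigma=\Gamma+\sigma^2H$ for some $\sigma^2\ge0$.
- (b) $\Sigma=\Gamma+H\Psi H$ with $\Psi$ diagonal. Moreover, for each unit $i$ there are disjoint sets $I_1,I_2$ of other units and $N\times p$ matrices $Q_1,Q_2$ with $\sigma_{\min}(Q_1'\Gamma Q_2)\ge1/K$. The columns of $Q_h$ are orthonormal, sum to zero and vanish outside $I_h$.
- (c) $\Sigma=\Gamma$.

These forms of $\Sigma$ arise when the shocks are uncorrelated with the process $f_t$ and are, respectively, spherical, uncorrelated across units, or uncorrelated over time. The error bound holds if each relevant sample cross moment of the series $Y_{it}-\delta_t$ has mean squared error at most $K/T_0$, because the Frobenius norm dominates the operator norm. The extra condition in (b) is a form of the row deletion condition of Anderson and Rubin (1956). For fixed $J\ge2p+2$, it holds for some $K$ if no nonzero vector of $L$ is constant on $p+1$ units.

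For $D\subseteq U$, let $\rho(D)$ be the rank of the block of $\Omega$ belonging to $(\theta_{tD},\lambda_t)$, minus $F$. This is the number of coefficient paths in $D$ that remain linearly independent after the factors are partialled out.

**Assumption 3 (Sparse representation).** The block of $\Omega$ belonging to $\lambda_t$ is nonsingular, and $\rho(\{l\})=1$ for every $l\in U$.

A predictor with $\rho(\{l\})=0$ has a coefficient path spanned by the factors, so it can be absorbed into $\mu$. Assumption 3 excludes this case. Define the *collinearity index*
$$\kappa=\max_{\emptyset\ne D\subseteq U}\frac{|D|}{\rho(D)}\in[1,k_1].$$
It equals 1 when $\Omega$ is nonsingular and $k_1$ when the coefficients are constant over time.

Let $P$ project onto the orthogonal complement of $L$ in $\mathbf 1^\perp$. Put $m=J-p$ and $R(A)=\operatorname{rank}(Pz_A)$. The first result concerns a fixed design.

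**Theorem 1 (Model Selection).** *Let Assumptions 1–3 hold with $J$, $k$, $Z$, $\mu$ and $\bar k\ge k_1$ fixed. Suppose that*
$$R(B\cup D)=\min\{m,\ R(B)+|D|\}\quad\text{for all }B\subseteq U,\ D\subseteq S. \tag{3}$$
*If $b\to\infty$ and $b^6/T_0\to0$, then*
$$\Pr\big(v_l=0\text{ for all }l\in S\text{ and }v_l>0\text{ for all }l\in U\big)\to1 .$$
*For every $Z_U$, $\mu$ and $\Omega$, condition (3) holds for Lebesgue-almost every $Z_S$.*

The treated unit need not lie in the convex hull of the donors. The choice $\bar k=J$ requires no knowledge of $k_1$. Some condition like (3) is unavoidable, since a nuisance predictor equal to a column of $\mu$ cannot be distinguished from a useful one.

The requirement $J\ge k_1+F+1$ is also unavoidable. With fewer donors, the columns of $[\mathbf 1,Z_U,\mu]$ generically span $\mathbb R^N$. A nuisance column is then a linear combination of them, generically with a nonzero coefficient on a useful column. Solving for that useful column gives a model with the same outcomes in which the two predictors have exchanged roles.

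The following lemma explains where $d$ and $\kappa$ come from. From now on, *constants* depend only on $K,\bar k,k_1,F,\Omega,\Omega_1$, and not on $J$, $k$, $T_0$ or $b$.

**Lemma 1 (Residual Ranks).** *Under Assumptions 1–3 there are constants $\gamma>0$ and $b_0$ with the following properties.*

1. *For $B\subseteq U$, $R(B)=|B|+\rho(U\setminus B)-\rho(U)$, and all nonzero singular values of $Pz_B$ are at least $2\gamma$.*
2. *Suppose $b\ge b_0$, $\eta_3<1$, and the event $\mathcal G=\{\|\hat\Sigma-\Sigma\|\le\eta_1\}$ occurs. Then $\hat m=m$, and $\|(\hat P-P)z_A\|\le\eta_2\le\gamma/2$ whenever $|A|\le\bar k$. For $B\subseteq U$ with $|B|\le\bar k$, we have $\hat R(B)=R(B)$, and the singular values counted by $\hat R(B)$ exceed $\gamma$. If $\bar k\ge k_1$, then*
$$c(D,U)=d\,\rho(D)\quad\text{for all }D\subseteq U.$$

When $k$ grows, some nuisance predictors will come close to violating (3) by chance. The next assumption limits how often this happens.

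**Assumption 4 (Nuisance variation).** For each $D\subseteq S$ with $1\le|D|\le\bar k$, conditionally on the pre-treatment outcomes, $Z_D$ has a Lebesgue density bounded by $K^{N|D|}$.

For example, each nuisance entry may be an arbitrary function of $(Z_U,\mu)$ plus independent uniform noise on an interval of length $1/K$, subject to the bound in Assumption 1. Nuisance predictors may thus be strongly correlated with the useful predictors, with the loadings and with each other.

**Theorem 2 (Many Predictors).** *Under Assumptions 1–4 there is a constant $C$ such that, for all $J$, $k$, $T_0$ and $b\ge1$:*

1. $\Pr(v_l>0\text{ for some }l\in S)\le C/b$.
2. *If $\bar k\ge k_1$ and $T_0\ge b^6k^{2\kappa/d}$, then $\Pr(\hat U\ne U)\le C/b$. When $\kappa=1$, this holds for every $\bar k\ge1$.*

The first part places no restriction on the number of predictors. By the second, a fixed donor pool can screen any $k=o(T_0^{d/(2\kappa)})$ predictors when $b$ diverges slowly enough. A growing pool can screen a number exponential in $J$. The default $b=\log T_0$ uses no unknown quantity and costs only a logarithmic factor. When $\kappa=1$ we may take $\bar k=1$, and the screen runs in time linear in $k$. On the event $\hat U=U$, the treatment effect estimate equals the one obtained by running step 5 with $U$ known.

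To show that the order $k^{2\kappa/d}$ is optimal, fix $k_1$, $F$ and integers $1\le r\le s\le k_1$. Every possible value of $\kappa$ has the form $s/r$. In the following *benchmark model*, all random inputs are independent.

- The entries of $Z$ and $\mu$ are uniform on $[-1,1]$, and the shocks are standard normal.
- $U=U_0\cup A$, where $U_0=\{1,\dots,k_1-s\}$ and $A$ is a uniformly chosen $s$-subset of the other predictors.
- The vectors $g_t$ and $h_t$ are uniform on $\{\pm1\}^r$ and $\{\pm1\}^{k_1-s+F}$. The matrix $\Phi$ is $(k_1+F+1)\times r$ with standard normal entries. The coefficients are
$$(\theta_{tA}',\theta_{tU_0}',\lambda_t',\delta_t)'=\Phi g_t+(0_s',h_t',0)'.$$

**Theorem 3 (Optimal Number of Periods).** *In the benchmark model, $\kappa=s/r$ almost surely, with $\Omega$ computed given $\Phi$. Let $(J,k,T_0)$ vary with $k>k_1$ and $d\ge1$, and put $\omega=T_0/k^{2\kappa/d}$.*

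1. *If $\omega\to\infty$, version (a) of Algorithm 1 with fixed $\bar k\ge k_1$ and $b=\omega^{1/6}$ has $\Pr(\hat U=U)\to1$.*
2. *If $\omega\to0$, every estimator $\tilde U$ based on $(Z,Y_1,\dots,Y_{T_0})$ has $\Pr(\tilde U=U)\to0$.*
3. *If $J$ is fixed, $T_0\to\infty$ and $\omega$ stays bounded, every such estimator has $\limsup\Pr(\tilde U=U)<1$.*

*Parts 2 and 3 hold even if the estimator knows $\mu$, $k_1$, $F$, $s$ and $r$.*

For instance, take $J=38$, as in the California tobacco study, and $k_1=F=4$. The order is $k^{1/15}$ when the coefficient paths are linearly independent and $k^{4/15}$ when they are proportional. With only nine donors, these orders become $k^2$ and $k^8$. The optimality is over models with a given value of $\kappa$. Particular models with additional structure may be easier.

## 4 Revisiting the Sparse Synthetic Control

Let $w^*$ minimize the population mean squared error of the outcome fit. Assumption A3.1 of Vives-i-Bastida (2022) says that $w^*$ matches no nuisance predictor exactly. His A3.2 adds that it matches every useful predictor. Given an injective $\psi$ and a vanishing penalty, his Theorem 1 asserts that nuisance predictors are dropped under A3.1 and that useful predictors are retained under A3.2. The next result explains why we changed the procedure.

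**Proposition 1 (The $\ell_1$ Penalty).** *Consider global solutions of (1) under the normalization $v_{k_0}=1$.*

1. *There is a model with $J=k=2$ that satisfies A1–A3.1 of Vives-i-Bastida (2022), has $\psi$ single-valued and injective, and has the following property. If $T_{val}\to\infty$ and $\alpha\to0$ in probability, the nuisance predictor receives positive weight with probability tending to one. Our Theorem 1 applies to this model.*
2. *If A3.2 holds and $k_1\ge2$, then $\psi$ is not injective. Moreover, for every $\alpha>0$ and every sample, no solution has support $U$.*

Thus the first assertion of the earlier theorem fails as stated. The hypotheses of the second can hold only with a single useful predictor, and dropping injectivity does not restore exact selection.

Oracle balance is also restrictive, for the reason identified by Ferman and Pinto (2021). Suppose $F=0$ and the shocks are i.i.d. with mean zero and positive variance, independent of $\theta_t$. The risk is a quadratic form in the imbalance of the useful predictors plus a positive multiple of $1+\|w\|^2$. At exact balance the first term has zero gradient, so $w^*$ must be uniform. In that case A3.2 requires the useful predictors of the treated unit to equal the simple donor average.

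## 5 Conclusion

Useful predictors can be recovered from the loading space of the pre-treatment outcomes, whether or not any synthetic control balances them. This takes at least $k_1+F+1$ donors, and the optimal order of the number of pre-treatment periods is $k^{2\kappa/(J-k_1-F)}$.

Our results hold $k_1$, $F$ and the strength of the factors fixed. The constants are not optimized, and we have not studied the procedure numerically. Calibrating the tolerances for short panels and allowing weak coefficients remain open.

## References

Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *JASA* 105.

Abadie, A., A. Diamond and J. Hainmueller (2015). Comparative politics and the synthetic control method. *American Journal of Political Science* 59.

Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict. *American Economic Review* 93.

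Abadie, A. and Y. Shang (2026). Synthetic control: an exact geometric formulation. arXiv:2610.26576.

Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. *Third Berkeley Symposium* 5.

Bai, J. and S. Ng (2006). Evaluating latent and observed factors in macroeconomics and finance. *Journal of Econometrics* 131.

Chen, L. (2012). Identifying observed factors in approximate factor models. MPRA Paper 37514.

Davies, M. and Y. Eldar (2012). Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory* 58.

Feng, P. and Y. Bresler (1996). Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *ICASSP*.

Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics* 12.

Goreinov, S. and E. Tyrtyshnikov (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280.

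Jin, Y. and B. Rao (2013). Support recovery of sparse signals in the presence of multiple measurement vectors. *IEEE Trans. Inform. Theory* 59.

Klößner, S., A. Kaul, G. Pfeifer and M. Schieler (2018). Comparative politics and the synthetic control method revisited. *Swiss Journal of Economics and Statistics* 154.

Lam, C., Q. Yao and N. Bathia (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98.

Lee, K., Y. Bresler and M. Junge (2012). Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory* 58.

Malo, P., J. Eskelinen, X. Zhou and T. Kuosmanen (2020). Computing synthetic controls using bilevel optimization. MPRA Paper 104085.

Parker, J. and D. Sul (2016). Identification of unknown common factors: leaders and followers. *Journal of Business & Economic Statistics* 34.

Polyanskiy, Y., H. V. Poor and S. Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56.

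Schmidt, R. (1986). Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.* 34.

Vives-i-Bastida, J. (2022). Predictor selection for synthetic controls. arXiv:2203.11576.

## Appendix

The constant $C$ may change from line to line. By Markov's inequality, $\Pr(\mathcal G^c)\le K/b^2$. Assumption 1 gives $\|z_A\|\le\sqrt{\bar k}$ for $|A|\le\bar k$. Interlacing of singular values gives $0\le\hat R(A)-\hat R(A\setminus D)\le|D|$, so $c(D,A)\ge0$.

### A.1 Proof of Lemma 1

*Part 1.* Regard $x\in\mathbb R^B$ as a vector of $\mathbb R^{k_1+F}$ by adding zeros. Then $\|Pz_Bx\|=\operatorname{dist}(Xx,L)$. By Assumption 1, this lies between $K^{-1}$ and $K$ times $\operatorname{dist}(x,\operatorname{range}\Omega)$. Hence $Pz_B$ has the same kernel as the projection of $\mathbb R^B$ onto $\ker\Omega$. Its least nonzero singular value is at least $K^{-1}$ times that of this projection. There are finitely many $B$, which gives $\gamma$.

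It also follows that $R(B)=\dim(\mathbb R^B+\operatorname{range}\Omega)-p$. The dimension of this sum is $|B|$ plus the rank of the rows of $\Omega$ outside $B$. Since $\Omega$ is positive semidefinite, those rows have the rank of the corresponding principal block, which is $F+\rho(U\setminus B)$. Finally $p=F+\rho(U)$, and the formula follows.

*Part 2.* Since $\eta_3<1$, we have $\eta_1\le\eta_2<1/b_0$. Both are therefore as small as needed when $b_0$ is large. We first show that
$$\|\hat\Gamma-\Gamma\|\le C\eta_1. \tag{4}$$
In version (c) this is immediate. In version (a), $\Gamma$ is positive semidefinite of rank $p<J$, so the least eigenvalue of $\Sigma$ on $\mathbf 1^\perp$ is $\sigma^2$. Weyl's inequality gives $|\hat\sigma^2-\sigma^2|\le\eta_1$, and (4) follows.

In version (b), the pair $(\Gamma,\Psi)$ is feasible, so $\operatorname{rank}\hat\Gamma\le p$. With $\Theta=\hat\Psi-\Psi$,
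$$\|\hat\Gamma-\Gamma+H\Theta H\|\le2\eta_1. \tag{5}$$
Fix a unit $i$. For $h=1,2$, choose $i_h\in I_h$ and put $a_h=e_i-e_{i_h}$. The matrix $H$ fixes $a_h$ and $Q_h$. Since $\Theta$ is diagonal, the support conditions give
$$Q_1'\Theta Q_2=0,\qquad a_1'\Theta Q_2=0,\qquad Q_1'\Theta a_2=0,\qquad a_1'\Theta a_2=\Theta_{ii}.$$
If $M$ has rank at most $p$ and $Q_1'MQ_2$ is invertible, then $[Q_1,a_1]'M[Q_2,a_2]$ is singular. Its Schur complement vanishes, that is,
$$a_1'Ma_2=(a_1'MQ_2)(Q_1'MQ_2)^{-1}(Q_1'Ma_2).$$
By (5), each of the three blocks on the right changes by at most $C\eta_1$ when $M$ passes from $\Gamma$ to $\hat\Gamma$. The blocks are bounded, and the middle one has least singular value at least $1/(2K)$ in both cases. Therefore $|a_1'(\hat\Gamma-\Gamma)a_2|\le C\eta_1$. Now (5) gives $|\Theta_{ii}|\le C\eta_1$ for every $i$, and a second use of (5) gives (4).

In all versions $\Gamma$ has range $L$, and its $p$th singular value is at least $K^{-2}\sigma_p(\Omega_1)>0$. Since $C\eta_1=C\eta_2/b\le\eta_2$, Weyl's inequality gives $\dim\hat L=p$ and $\sigma_p(\hat\Gamma)\ge1/C$. Every unit vector in $\hat L$ equals $\hat\Gamma x$ for some $\|x\|\le C$, so it lies within $C\eta_1$ of $\Gamma x\in L$. For subspaces of equal dimension, the largest such distance is the norm of the difference of their projections. Thus $\|\hat P-P\|\le C\eta_1$, and $\|(\hat P-P)z_A\|\le\eta_2$ for large $b_0$.

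The assertions about $\hat R(B)$ follow from Part 1 and Weyl's inequality. Part 1 also gives
$$m-R(U)=J-F-k_1=d,\qquad |D|-R(U)+R(U\setminus D)=\rho(D),$$
so $c(D,U)=d\rho(D)$. ∎

### A.2 Proof of Theorem 1

There are finitely many sets $A$. For large $T_0$, every nonzero singular value of every $Pz_A$ therefore exceeds $2\eta_2$. On $\mathcal G$, Lemma 1 then gives $\hat R(A)=R(A)$ for all $|A|\le\bar k$.

If $D=A\cap S$ is nonempty, (3) makes one of the two factors of $c(D,A)$ zero. Since $k\ge2$, the set $A$ is rejected. On the other hand, $c(D,U)\ge1$ for all nonempty $D\subseteq U$, and $\eta_3\to0$. So $U$ is accepted for large $T_0$. Eventually, then, $\Pr(\hat U\ne U)\le K/b^2\to0$.

For the last assertion, fix $B$ and add the columns of $D$ one at a time. The map $Z_l\mapsto Pz_l$ is linear and onto the range of $P$. While the current rank is below $m$, the next column raises it unless that column lies in a proper linear subspace. Fubini's theorem and a finite union over $(B,D)$ complete the proof. ∎

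### A.3 Proof of Theorem 2

We may assume that $b$ exceeds a large constant, since otherwise the bounds are trivial. We may also assume $\eta_3<1$. Otherwise no nonempty set is accepted, and the hypothesis of Part 2 fails.

Condition on pre-treatment outcomes $Y$ for which $\mathcal G$ occurs. This fixes $\hat P$, and Lemma 1 applies. Let $B\subseteq U$ and $\emptyset\ne D\subseteq S$ with $|B|+|D|\le\bar k$, and put $g=R(B)$. Let $a\ge g$ be an integer such that
$$j=|D|+g-a\ge1,\qquad h=m-a\ge1 .$$
The main step is the bound
$$\Pr\big(\hat R(B\cup D)=a\mid Y\big)\le(C\eta_2)^{jh}. \tag{6}$$

*Step 1: approximate linear relations.* Write $M=[M_B,M_D]=\hat Pz_{B\cup D}$. Let $\mathcal T\subseteq\mathbb R^B$ be spanned by the $g$ leading right singular vectors of $M_B$. The space $\mathcal T$ is fixed by the conditioning, and $\|M_Bx\|\ge\gamma\|x\|$ for $x\in\mathcal T$.

Suppose $\hat R(B\cup D)=a$. Then $\|Mx\|\le\eta_2\|x\|$ on a subspace of dimension $|B|+|D|-a$. Requiring $x_B\in\mathcal T$ imposes $|B|-g$ linear constraints. Both properties therefore hold on some subspace $\mathcal N$ of dimension $j$. For $x\in\mathcal N$,
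$$\gamma\|x_B\|\le\|M_Bx_B\|\le\eta_2\|x\|+\sqrt{\bar k}\,\|x_D\| .$$
As $\eta_2\le\gamma/2$, this yields $\|x\|\le C\|x_D\|$. In particular $\{x_D:x\in\mathcal N\}$ has dimension $j$.

*Step 2: a bounded basis.* We use the maximal volume argument (see Goreinov and Tyrtyshnikov, 2001). Take a $|D|\times j$ basis matrix of this space. Choose a set $E$ of $j$ rows that maximizes the absolute determinant, and change basis so that these rows form the identity. By Cramer's rule, all entries are then at most 1 in absolute value.

For each $l\in E$ we obtain $x\in\mathcal N$ with $x_l=1$, with zeros on $E\setminus\{l\}$, and with $\|x\|\le C$. Consequently
$$\operatorname{dist}(\hat Pz_l,\mathcal V_E)\le C\eta_2\quad\text{for all }l\in E, \tag{7}$$
where $\mathcal V_E=M_B\mathcal T+\operatorname{range}(\hat Pz_{D\setminus E})$. This space lies in the range of $\hat P$ and has dimension at most $g+|D|-j=a$. It does not depend on $Z_E$.

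*Step 3: the probability of (7).* Fix $E$, and first suppose that the entries of $Z_D$ are independent standard normals. Given $Z_{D\setminus E}$, choose an $h$-dimensional subspace of the range of $\hat P$ orthogonal to $\mathcal V_E$. For $l\in E$, the projections of $z_l$ on this subspace are independent, with squared norms distributed as $\chi^2_h/N$. The Chernoff bound $\Pr(\chi_h^2\le x)\le(ex/h)^{h/2}$ shows that (7) has probability at most
$$\big(C\eta_2\sqrt{N/h}\big)^{jh}.$$

The standard normal density is at least $(2\pi e)^{-1/2}$ on $[-1,1]$. By Assumption 4, passing to the true conditional law multiplies this bound by at most $(K\sqrt{2\pi e})^{N|D|}$.

Now $N-h=1+p+a\le1+p+\bar k$. Hence $N\le Ch$ and $N|D|\le Cjh$, which makes the bound uniform in $J$. Summing over at most $2^{\bar k}$ sets $E$ proves (6).

*Step 4: Part 1.* Suppose an accepted set $A$ meets $S$. Take $D=A\cap S$, $B=A\cap U$ and $a=\hat R(A)$. Then $c(D,A)=jh$, so (2) forces $j,h\ge1$ and $\eta_3^{jh}\le k^{-|D|}$. For any triple $(B,D,a)$ satisfying these inequalities, the bound in (6) is
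$$(C/b)^{jh}\eta_3^{jh}\le(C/b)\,k^{-|D|}.$$
There are at most $2^{k_1}(\bar k+1)$ pairs $(B,a)$, and $\sum_{D\ne\emptyset}k^{-|D|}\le e-1$. A union bound, together with $\Pr(\mathcal G^c)\le K/b^2$, proves Part 1.

*Step 5: Part 2.* The hypothesis on $T_0$ says that $\eta_3\le k^{-\kappa/d}$. On $\mathcal G$, for nonempty $D\subseteq U$,
$$k^{|D|}\eta_3^{c(D,U)}\le k^{|D|-\kappa\rho(D)}\le1,$$
so $U$ is accepted. If $\kappa=1$, then $\rho(D)=|D|$ for all $D\subseteq U$. Hence $m=d$ and $R(\{l\})=0$ for $l\in U$. It follows that $c(\{l\},\{l\})=d$, so each useful singleton is accepted for any $\bar k\ge1$. In both cases $U\subseteq\hat U$ on $\mathcal G$, and Part 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Put $n=k_1+F+1$ and $G=[Z_A,Z_{U_0},\mu,\mathbf 1]$. This matrix is $N\times n$, and $N-n=d$. For each $N>n$, it has full column rank almost surely. As $N\to\infty$, $G'G/N$ converges in probability to $\operatorname{diag}(1/3,\dots,1/3,1)$. Hence for each $\zeta>0$ there is $c_\zeta>0$ such that
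$$\Pr\big(\sigma_{\min}(G)\ge c_\zeta\sqrt N\big)\ge1-\zeta\quad\text{for all }N>n. \tag{8}$$

Each coordinate of $(\theta_{tU_0},\lambda_t)$ contains its own coordinate of $h_t$. Any $r$ rows of $\Phi$ are almost surely linearly independent. Thus
$$\rho(D)=|D\cap U_0|+\min\{|D\cap A|,r\}.$$
This is at least $|D|r/s$, with equality at $D=A$. So $\kappa=s/r$.

*Part 1.* Condition on $(\Phi,A,Z_U,\mu)$. We have $\sigma_{\min}(X)\ge\sigma_{\min}(G)/\sqrt N$ and $\|X\|\le\sqrt n$. The variables $Y_{it}-\delta_t$ are i.i.d. over time, with fourth moments bounded in terms of $\Phi$. The nuisance predictors are uniform and independent of the outcomes.

On the event in (8), Assumptions 1–4 therefore hold with $K$ depending only on $\zeta$ and $\Phi$. Theorem 2 gives $\limsup\Pr(\hat U\ne U\mid\Phi)\le\zeta$ for almost every $\Phi$. Let $\zeta\to0$ and apply dominated convergence.

*Reduction for Parts 2 and 3.* Put $\nu=(rT_0)^{-1/2}$ and $W=G\Phi+\nu\Xi$, where $\Xi$ is an independent $N\times r$ standard normal matrix. Let $\mathbf g$ and $\mathbf h$ have rows $g_t'$ and $h_t'$. Since $\nu^2\mathbf g\mathbf g'$ has trace one, $I-\nu^2\mathbf g\mathbf g'$ is positive semidefinite. The matrix of pre-treatment outcomes can therefore be generated as
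$$W\mathbf g'+[Z_{U_0},\mu]\mathbf h'+\mathcal E,$$
where, given $\mathbf g$, the rows of $\mathcal E$ are fresh independent $\mathcal N(0,I-\nu^2\mathbf g\mathbf g')$ vectors. It suffices to consider randomized estimators $\tilde A$ of $A$ based on $(Z,\mu,W)$.

We change measure as in converse bounds for channel coding (Polyanskiy, Poor and Verdú, 2010). Let $\Pr_0$ be the law under which $W$ is instead standard normal and independent of $(A,Z,\mu)$. Under $\Pr_0$ the data are independent of $A$, so
$$\Pr\nolimits_0(\tilde A=A)\le\binom{k-k_1+s}{s}^{-1}\le(k_1/k)^s=k_1^s(\omega/T_0)^{dr/2}. \tag{9}$$
Under the true law, given $(A,Z,\mu)$, the columns of $W$ are independent $\mathcal N(0,GG'+\nu^2I)$ vectors. The likelihood ratio of the true law to $\Pr_0$ is
$$\Lambda=\nu^{-dr}\det(G'G+\nu^2I)^{-r/2}\exp\Big\{\tfrac12\|W\|_F^2-\tfrac12\operatorname{tr}\big[W'(GG'+\nu^2I)^{-1}W\big]\Big\}. \tag{10}$$

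*Part 2.* We have $\mathbb E\|W\|_F^2\le r(n+1)N$ and $N\le(n+1)d$. By Markov's inequality, (8) and (10), there is $C_\zeta$, independent of $(J,k,T_0)$, such that $\Lambda\le(C_\zeta T_0)^{dr/2}$ with probability at least $1-2\zeta$. Combining this with (9),
$$\Pr(\tilde A=A)\le2\zeta+k_1^s(C_\zeta\omega)^{dr/2}.$$
The last term tends to zero because $\omega\to0$ and $dr\ge1$. Since $\zeta$ is arbitrary, Part 2 follows.

*Part 3.* Here constants may also depend on $J$ and on the bound for $\omega$. By (9), $\Pr_0(\tilde A=A)\le C_1\nu^{dr}$. Choose $c_0>0$ with $\Pr(\sigma_{\min}(G)\ge c_0)\ge1/2$, and let $\Pi$ project onto the range of $G$. For $x\ge1$, define
$$\mathcal B=\{\sigma_{\min}(G)\ge c_0,\ \ \|\Pi W\|_F\le1,\ \ \|(I-\Pi)W\|_F\le x\nu\}.$$
Under $\Pr_0$, given $G$, the two components of $W$ are independent standard normal vectors of dimensions $nr$ and $dr$. Hence $\Pr_0(\mathcal B)\ge c_1(x\nu)^{dr}$ whenever $x\nu\le1$, with $c_1>0$ independent of $x$. Fix $x$ so that $c_1x^{dr}\ge C_1+1$. For large $T_0$,
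$$\Pr\nolimits_0(\mathcal B\cap\{\tilde A\ne A\})\ge\nu^{dr}.$$
On $\mathcal B$, the trace in (10) is at most $c_0^{-2}+x^2$ and the determinant is at most $(nN+1)^n$. So $\Lambda\ge c_2\nu^{-dr}$ on $\mathcal B$, for some $c_2>0$. It follows that $\Pr(\tilde A\ne A)\ge c_2$ for all large $T_0$. ∎

### A.5 Proof of Proposition 1

*Part 1.* Take $F=0$, $\delta_t=0$, $\theta_t=(1,0)'$ and independent standard normal shocks. Let the rows of $Z$ be $(0,1)$, $(1,1)$ and $(0,0)$. The covariates are bounded, the shocks are independent of them, and predictor 2 is the only nuisance predictor. Thus A1 and A2 hold.

Write $w=(u,1-u)$. The lower level loss is $v_1u^2+v_2(1-u)^2$, with unique minimizer $u=v_2/(v_1+v_2)$. So $\psi$ is single-valued and injective on normalized weights. The population risk is
$$u^2+1+u^2+(1-u)^2=2-2u+3u^2,$$
which is minimized at $u=1/3$. The oracle imbalance of the nuisance predictor is $2/3$, so A3.1 holds.

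If the anchor is predictor 2, then $v_2=1$. If it is predictor 1, the objective (1) converges in probability to 2 at $v=(1,0)$ and to $5/3$ at $v=(1,1/2)$. In either case $\Pr(v_2=0)\to0$.

In this model $d=m=1$, and our Assumptions 1–3 hold in version (a). The two centered columns of $Z$ are linearly independent, which gives (3).

*Part 2.* Under A3.2, some $w\in\Delta$ matches all useful predictors. For every $v$ with support $U$, the set $\psi(v)$ consists of exactly these matching weights. Since $k_1\ge2$, non-proportional vectors $v$ share this solution set, so $\psi$ is not injective even up to scale.

Suppose a solution had support $U$. Halving a positive weight other than the anchor would leave $\psi(v)$ unchanged and strictly lower the penalty. This contradicts optimality. ∎
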